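# On the convergence of t-SNE minimizers in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of the t-SNE energy on sparse random graphs when the data and the embedding are both one dimensional. Calder, Huang, Murray and Pickarski proved that the rescaled energy of a fixed smooth map converges to a non-convex continuum energy, which has a unique Lipschitz minimizer and infinitely many discontinuous relaxed minimizers. They asked whether the discrete minimizers converge. We prove that they do. Almost surely, and up to reflection and translation, every sequence of global minimizers converges uniformly to the Lipschitz minimizer, and the difference quotients converge at all scales much larger than the bandwidth. Nothing is assumed about the regularity or ordering of the embedded points, and the graph degree need only grow faster than $\log n$. The proof rests on a sharp inequality which says that no microstructure has lower energy than an affine map.

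## 1 Introduction

The t-SNE algorithm [10] places data points in a low dimensional space by minimizing a Kullback–Leibler divergence, in which neighboring points attract and all points repel. A basic question is whether the optimal picture stabilizes as the sample size $n$ grows.

Auffinger and Fletcher [2] obtained a limit theorem for minimizers when each point has a number of neighbors proportional to $n$. For sparse graphs, Murray and Pickarski [11] showed that minimizers of an averaged energy cannot converge without rescaling. Jeong and Wu [9] proved existence of minimizers for finite samples. Haridas and Murray [8] recently studied symmetric critical points, and they describe the convergence of minimizers for realistic perplexities as open.

The closest earlier work is that of Calder, Huang, Murray and Pickarski [3]. They rescale the embedding by the bandwidth $h$ and prove that the energy of each fixed smooth map converges to a continuum energy. When the data dimension $d$ and the embedding dimension $m$ both equal $1$, they show that this energy has a unique Lipschitz minimizer $T^*$, up to symmetries. Their problem (P2) asks whether discrete minimizers converge to continuum minimizers in this setting.

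Two obstacles separate their results from an answer.

The first is microstructure. A discrete map may oscillate at scale $h$, where consistency for smooth maps says nothing. For other non-convex nonlocal energies, such oscillations do push the minimum below the value predicted by the pointwise limit [1, 12].

The second is that the continuum energy does not see jumps [3, Lemma 3.10]. A map can be cut into pieces that are moved apart at no limiting cost. Hence even a sharp limit for the minimum energy does not determine the limit of the minimizers.

### 1.1 Outline and summary of contributions

We answer (P2) for $d=m=1$. If $h\to0$ and $nh/\log n\to\infty$, then for every $\varepsilon>0$ and all large $n$, every suitably oriented global minimizer $T_n$ satisfies
$$\big|T_n(x_j)-T_n(x_i)-\big(T^*(x_j)-T^*(x_i)\big)\big|\le\varepsilon|x_j-x_i|+C_\varepsilon h$$
for all pairs of data points. Thus the discrete energy selects the Lipschitz minimizer from among the relaxed ones. The precise statement is Theorem 2.3.

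Section 3 rules out microstructure by solving the periodic cell problem exactly. Section 4 turns this into a stability estimate on intervals, with an error independent of their length. Section 5 identifies the minimum of the discrete energy, and Section 6 rules out cuts, folds and outliers.

Several tools come from elsewhere. We use the rearrangement inequality of Garsia and Rodemich [6], which plays a similar role in [1]. Subadditivity of averaged finite differences is a familiar device from [7]. The positive definiteness step in Section 3.3 is a linear programming bound in the sense of [4]. The removal of defects in Section 6 is in the spirit of the Peierls argument for inverse square interactions [5].

## 2 The discrete and continuum energies

### 2.1 Notation and assumptions

We work in the one dimensional setting of [3].

**Assumption 2.1.**

(i) **Data:** The points $x_1<\dots<x_n$ are the first $n$ terms of an i.i.d. sequence, relabeled in increasing order. Their density $\rho$ is positive and Lipschitz on $[0,1]$, with distribution function $F$.

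(ii) **Graph construction:** The kernel $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing, with $\int_{\mathbb R}\eta(|z|)\,dz=1$ and finite fourth moment. The bandwidths are $h_i=\sigma(x_i)h$, where $\sigma$ is positive and continuous on $[0,1]$.

(iii) **Scaling:** $h=h_n\to0$ and $nh/\log n\to\infty$.

Throughout, $f(t)=\log(1+t^2)$ and $\psi(t)=(1+t^2)^{-1}$. We often use $|f'|\le1$ and $f(s+t)\le f(s)+f(t)+1$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

### 2.2 Definitions of the energies

For $j\ne i$ let
$$p_{j|i}=\frac{\eta(|x_i-x_j|/h_i)}{\sum_{k\ne i}\eta(|x_i-x_k|/h_i)}.$$
For embedded points $y_i=T(x_i)/h\in\mathbb R$, put
$$A(y)=\frac1n\sum_{i\ne j}p_{j|i}f(y_i-y_j),\qquad Z(y)=\frac{1}{\pi h\,n(n-1)}\sum_{i\ne j}\psi(y_i-y_j).$$
The energy $\mathcal E_n[T]=A(y)+\log Z(y)$ differs from the t-SNE divergence by a constant independent of $y$. As in [10], the term $k=i$ is omitted from the denominator of $p_{j|i}$. Keeping it does not affect consistency, but makes $\mathcal E_n$ unbounded below under dilations.

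For an increasing map $T$, the continuum energy of [3] is
$$\mathcal E[T]=\int_0^1\Phi(\sigma T')\rho\,dx+\log\int_0^1\frac{\rho^2}{T'}\,dx,\qquad\Phi(v)=\int_{\mathbb R}\eta(|z|)f(vz)\,dz.$$
For general $T$, the second integral is replaced by the squared $L^2$ norm of the density of $T_\#(\rho\,dx)$. We quote the following result.

**Proposition 2.2** ([3, Lemmas 3.1 and 3.2, Proposition 3.4, Theorem 3.7]). *The function $\Theta(v)=v^2\Phi'(v)$ is a continuous increasing bijection of $[0,\infty)$. For $b>0$, define $T_b$ by $T_b(0)=0$ and $\Theta(\sigma T_b')=b\sigma\rho$. There is a unique $b^*$ with $b^*\int_0^1\rho^2/T_{b^*}'\,dx=1$. The map $T^*=T_{b^*}$ is the only Lipschitz minimizer of $\mathcal E$, up to sign and an additive constant.*

### 2.3 The main result

**Theorem 2.3.** *Under Assumption 2.1, the following hold almost surely.*

*(i) For all large $n$ the energy $\mathcal E_n$ attains its minimum over all $y\in\mathbb R^n$, and $\min\mathcal E_n\to\mathcal E[T^*]$.*

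*(ii) For every $\varepsilon>0$ there is a deterministic $C_\varepsilon$ such that, for all large $n$, every global minimizer $T_n$ with $T_n(x_1)\le T_n(x_n)$ satisfies*
$$\big|T_n(x_j)-T_n(x_i)-\big(T^*(x_j)-T^*(x_i)\big)\big|\le\varepsilon|x_j-x_i|+C_\varepsilon h\quad\text{for all }i,j.\tag{2.1}$$
*In particular, if we normalize $T_n(x_1)=0$, then $\max_i|T_n(x_i)-T^*(x_i)|\to0$.*

**Remark 2.4.** The asymptotic form of the perplexity construction is $\sigma=1/\rho$, up to a constant [11]. In this case $T^*=vF$, where $v\Phi'(v)=1$. The optimal embedding therefore converges to a multiple of the distribution function, and the embedded points become uniformly distributed on an interval.

**Remark 2.5.** Part (ii) fails for maps within $O(h\log(1/h))$ of the minimum. Add $1$ to the values of $T_n$ above their median. This decreases $Z$. By (2.1) the separated pairs have total attraction weight $O(h)$, so $A$ increases by only $O(h\log(1/h))$.

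## 3 Optimality of affine maps

We zoom in to the scale of the graph and choose units in which the predicted slope is one. A nonincreasing kernel is a mixture of indicators of intervals $(0,r)$, so we treat these first.

In this section $u:\mathbb R\to\mathbb R$ is nondecreasing and $u(x+\ell)=u(x)+P$ for some $\ell,P>0$. For a function $V(t)$, write
$$\langle V\rangle_z=\frac1\ell\int_0^\ell V\big(u(x+z)-u(x)\big)\,dx,\qquad[V]_z=\langle V\rangle_z-V(z).$$
The excess energy of $u$ over the identity is
$$G_r[u]=\int_0^r[f]_z\,dz+\kappa_r\int_0^\infty[\psi]_z\,dz,\qquad\kappa_r=\frac2\pi\int_0^rzf'(z)\,dz=\frac4\pi(r-\arctan r).$$
We also set $f_B=(f-f(B))_+$ and
$$g(s)=\frac1{r^2}\int_0^r\langle\min(t,s)\rangle_z\,dz,\qquad q_R(s)=\frac1{s^2}\int_0^R\langle(s-t)_+\rangle_z\,dz\quad(0<R\le\infty).$$

**Theorem 3.1.** *For every $r>0$ we have $G_r[u]\ge0$. Moreover, given $0<r_1\le r_2$ and $B=4\max(1,r_2)$, there is $\varepsilon_0\in(0,1)$ such that, for all $r\in[r_1,r_2]$ and all $u$,*
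$$G_r[u]\ge\varepsilon_0\int_0^r\langle f_B\rangle_z\,dz+\varepsilon_0\int_B^{B+1}\big(g(s)+q_\infty(s)-1\big)\,ds.$$

### 3.1 Elementary inequalities

Define $\varphi(s)=q_r(s)$ for $s\le r$ and $\varphi(s)=1-g(s)$ for $s\ge r$. For the identity map, $\varphi\equiv q_\infty\equiv\frac12$.

**Lemma 3.2.**

*(i) On $[r,\infty)$, $\varphi$ is nonincreasing and $\varphi(s)\le q_s(s)$. In particular $\varphi\le q_\infty$ everywhere.*

*(ii) For every integer $j\ge1$, we have $q_{jR}(js)\le q_R(s)$ and $\varphi(js)\le\varphi(s)$.*

*(iii) If $V\in C^{1,1}[0,S]$ lies above its tangent line at $S$, then $\int_0^Ss^2V''(q_\infty-q_R)\,ds\ge0$ for every $R$.*

*(iv) For $V=f$ and $V=\psi$,*
$$\int_0^r[V]_z\,dz=\int_0^\infty\min(s,r)^2V''(s)\big(\varphi(s)-\tfrac12\big)\,ds.$$
*Also $\int_0^\infty[\psi]_z\,dz=\int_0^\infty s^2\psi''(q_\infty-\frac12)\,ds$.*

*Proof.* (i) Monotonicity is clear. The function $m(z)=\langle\min(t,s)\rangle_z$ is subadditive, so $Rm(R)\le2\int_0^Rm$. Hence $R^{-2}\int_0^Rm$ is nonincreasing in $R$. Comparing $R=r$ with $R=s$ gives $g(s)\ge1-q_s(s)$.

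(ii) An increment of $u$ over length $jz$ is a sum of $j$ increments over length $z$. Therefore $\langle(js-t)_+\rangle_{jz}\le j\langle(s-t)_+\rangle_z$, which gives the first claim. For $s\le r$, part (i) and the definition of $\varphi$ give $\varphi(js)\le q_{jr}(js)\le q_r(s)$. For $s\ge r$, use monotonicity.

(iii) Let $W$ be $V$ minus its tangent line, extended by zero beyond $S$. By Taylor's formula, the integral equals $\int_R^\infty\langle W\rangle_z\,dz$.

(iv) Insert $V(t)=V(0)-\int_0^\infty V''(s)\min(t,s)\,ds$ and $\psi(t)=\int_0^\infty\psi''(s)(s-t)_+\,ds$. ∎

### 3.2 Short interaction ranges

Let $r_0=1.55$ and $\gamma=\kappa_r/r^2$. We first record the bounds
$$\begin{gathered}\gamma<0.294\ \text{ for all }r,\qquad0.273\,r\le\gamma\le\min(0.274,\,0.425\,r)\ \text{ for }r\le1,\\ \gamma\ge0.273\ \text{ on }[1,r_0],\qquad\gamma\ge0.29\ \text{ on }[\tfrac43,r_0].\end{gathered}\tag{3.1}$$
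The derivative of $\gamma$ has the sign of $r^3/(1+r^2)-2(r-\arctan r)$. This expression vanishes at $0$, has derivative $r^2(1-r^2)/(1+r^2)^2$, and is positive at $\frac32$. So $\gamma$ increases up to some $r_*>\frac32$ and then decreases, with $\gamma(r_*)=f'(r_*)/\pi<12/(13\pi)$. The remaining bounds follow from $\gamma(1)=4/\pi-1$, from $\gamma(\frac43),\gamma(r_0)>0.29$, and from the fact that $\gamma/r$ decreases from $4/(3\pi)$.

In the variable $w=s^2/(1+s^2)$,
$$f''(s)=2(1-w)(1-2w),\qquad\psi''(s)=2(1-w)^2(4w-1).\tag{3.2}$$
Thus $f''\ge-\frac14$, and $\psi''$ changes sign only at $1/\sqrt3$. On $[0,1]$, $f''$ is decreasing and $-\psi''\le f''$.

**Lemma 3.3.** *For $0<r\le r_0$,*
$$G_r[u]\ge\frac1{10}\int_0^r\langle f_4\rangle_z\,dz+\kappa_r\int_1^\infty s^2\psi''(q_\infty-\varphi)\,ds.$$

*Proof.* Write $\kappa=\kappa_r$ and
$$D(s)=\min(s,r)^2f''(s)+\kappa s^2\psi''(s).$$
Integration by parts gives $\int_0^\infty D=0$. By Lemma 3.2(iv),
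$$G_r[u]=\int_0^\infty D\varphi\,ds+\kappa\int_0^\infty s^2\psi''(q_\infty-\varphi)\,ds.$$
We first remove the part of the second integral where $\psi''$ may be negative. We then move the positive mass of $D$ onto its negative mass, along moves that do not increase $\varphi$.

**1.** We construct $\tilde D$ with $\int\tilde D=0$, with $\tilde D\ge0$ on $(0,1)$, $\tilde D\ge D$ on $(\frac12,1)$ and $\tilde D=D$ on $(1,\infty)$, such that
$$G_r[u]\ge\int_0^\infty\tilde D\varphi\,ds+\kappa\int_1^\infty s^2\psi''(q_\infty-\varphi)\,ds.\tag{3.3}$$
Since $\kappa<1$, we have $D\ge(1-\kappa)s^2f''\ge0$ on $(0,\min(1,r))$. The tangent line of $\psi$ at $1$ is $1-t/2$, and
$$\psi(t)-1+\frac t2=\frac{t(1-t)^2}{2(1+t^2)}\ge0.$$
So for $r\ge1$, Lemma 3.2(iii) with $S=1$ and $R=r$ lets us take $\tilde D=D$.

Let $r<1$. Define $K=\psi$ on $[r,\infty)$ and
$$K(t)=1-\frac{2r^3t+(1-r^2)t^2}{(1+r^2)^2}\quad\text{on }[0,r].$$
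On $[0,r]$ we have $K''=-f''(r)$ and
$$\psi(t)-K(t)=\frac{t(r-t)^2\big((1-r^2)t+2r\big)}{(1+t^2)(1+r^2)^2}\ge0.$$
Also $K\ge1-t/2$ on $[0,1]$, because $K$ is concave on $[0,r]$ and equals $\psi$ at $0$ and on $[r,1]$. Apply Lemma 3.2(iii) to $\psi-K$ with $S=R=r$, and to $K$ with $S=R=1$. This gives
$$\int_0^1s^2\psi''q_\infty\,ds\ge\int_0^rs^2(\psi-K)''\varphi\,ds+\int_0^1s^2K''q_1\,ds.$$
Let $j=\lceil1/r\rceil$. By Lemma 3.2(i) and (ii), $\varphi(s)\le q_1(s)\le\varphi(s/j)$ for $s\le1$. Writing $K''_-$ for the negative part of $K''$, we obtain (3.3) with
$$\tilde D(s)=D(s)+\kappa s^2\big(K''_-(s)-j^3K''_-(js)\big).$$
Here $K''_-\le f''(r)$, and $K''_-(js)$ vanishes for $s>s_1:=\max(r,1/\sqrt3)/j$. Note that $s_1\le\min(r,\frac12)$. On $(r,1)$ we have $\tilde D=r^2f''+\kappa s^2(\psi'')_+\ge0$.

It remains to check the sign on $(0,s_1)$, where
$$\tilde D(s)/s^2\ge(1-\kappa)f''(s)-\kappa(j^3-1)f''(r).$$
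If $j=2$, the first term is at least $0.726f''(\frac12)>0.69$. The second is at most $\frac72(0.425)\,r(1-r^2)<0.58$.

If $j\ge3$, then $r<\frac12$ and $s^2\le\frac1{27}$, so the first term exceeds $1.69$. Since $jr<1+r$, the second is at most
$$0.85\,\frac{(1+3r+3r^2)(1-r^2)}{1+2r^2}\le0.85\Big(1+\frac{3r}{1+3r^2}\Big)<1.6.$$

**2.** Define
$$t_0=\max(1,2r)\ \text{ for }r\le1,\qquad t_0=\max(2,\tfrac32r)\ \text{ for }r\ge1,\qquad\delta=\tfrac12(r^2-2.9\kappa)>0.$$
We claim that, for $r>\frac12$,
$$D\ge-\delta/2\ \text{ on }[1,\infty),\qquad D\ge\delta\ \text{ on }[\tfrac12,\tfrac12t_0].\tag{3.4}$$
Since $4w^2-6.8w+2.9>0$, we have $s^2\psi''\ge-2.9f''$. For $s\ge1$ this gives $D\ge(r^2-2.9\kappa)f''\ge-\delta/2$.

For $s\le t_0/2\le r$ we have
$$D=2w\big[1-2w+\kappa(1-w)(4w-1)\big].$$
The bracket is concave in $w$. If it is positive at the two endpoints, then $D$ is positive and log-concave in $w$ between them. So it suffices to check the second inequality in (3.4) at the endpoints.

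At $s=\frac12$ it reads $r^2-2.772\kappa\le0.48$. The left side increases with $r$, and it is less than $0.472$ at $r_0$ by (3.1). At $s=t_0/2$ there are three cases.

* If $r\le1$, then $s=r$, and
$$D/r^2=\tfrac\gamma2+(1-2w)\big[2(1-w)-\gamma(\tfrac12+3w-4w^2)\big]\ge\tfrac\gamma2+0.7(1-r).$$
This exceeds $\delta/r^2=\frac12-1.45\gamma$, because $\gamma\ge0.273r$.
* If $1\le r\le\frac43$, then $s=1$, and $D=\kappa/2\ge\delta$ because $3.9\gamma>1$.
* If $r\ge\frac43$, then $s=\frac34r$, $w\in[0.5,0.6]$, and
$$D/r^2=2(1-w)Q(w),\qquad Q(w):=\gamma w(4w-1)-\tfrac9{16}(2w-1).$$
Since $Q$ decreases on this range, $D/r^2\ge0.8\,Q(0.6)>0.1>\delta/r^2$.

**3.** For $t\ge t_0$, let
$$L(t)=-\int_t^\infty D\,ds=r^2f'(t)-\kappa\int_t^\infty s^2\psi''\,ds.$$
For $t\ge1$, the bound $\operatorname{arccot}t\le1/t$ gives
$$\int_t^\infty s^2\psi''\,ds=\frac{2t^3}{(1+t^2)^2}+f'(t)+2\operatorname{arccot}t\le3.5f'(t).$$
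Hence $L\ge0$ when $r\le1$. For $s\ge\sqrt3$ we have $s^2\psi''\le-3f''$ by (3.2). Therefore, for every $r\le r_0$,
$$L(t)\ge0.118\,r^2f'(t)\quad\text{for }t\ge\max(2,t_0).\tag{3.5}$$

Put $e=0$ if $r\le1$, and $e=\int_{t_0/2}^rD_+\,ds$ if $r>1$. In the latter case the interval of integration has length at most $r/4$. On it, $w\in[0.5,0.72]$ and $D/r^2\le2(1-w)Q(w)\le0.16$, by convexity of $Q$. So (3.5) gives
$$e\le0.04r^3\le0.118\,r^2f'(2r)\le L(t)\quad\text{for }t_0\le t\le2r.\tag{3.6}$$

**4.** Moving positive mass from $s$ to a point $s'$ with $\varphi(s')\le\varphi(s)$ does not increase the integral of $\varphi$. We start from the measure $\tilde D\,ds$.

If $r>\frac12$, move the density $2D_-(2s)$ from $s\in[\frac12,\frac12t_0]$ to $2s$. This is allowed by Lemma 3.2(ii). By (3.4), the resulting measure is nonnegative on $(0,t_0)$. If $r\le\frac12$, it is nonnegative there already.

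Every $s\le\min(r,t_0/2)$ has an integer multiple in $[r,t_0]$. Hence $\varphi(s)\ge\varphi(t_0)$ for such $s$, and also for $s\in[r,t_0]$. For $s\in(t_0/2,r)$ we have $\varphi(s)\ge\varphi(2s)\ge\varphi(2r)$. We may therefore move the mass in $(0,t_0)$ so as to reach the measure
$$(L(t_0)-e)\,\delta_{t_0}+e\,\delta_{2r}+D\,\mathbf 1_{(t_0,\infty)}\,ds,$$
where $\delta_t$ denotes a Dirac mass. This measure has total mass zero, and $\varphi=1-g$ on its support. Integrating by parts and using Step 3,
$$\int_0^\infty\tilde D\varphi\,ds\ge\int_{t_0}^\infty\big(L(t)-e\mathbf 1_{t<2r}\big)\,dg(t)\ge\frac{r^2}{10}\int_4^\infty f'\,dg=\frac1{10}\int_0^r\langle f_4\rangle_z\,dz.$$
Together with (3.3), this proves the lemma. ∎

### 3.3 Long interaction ranges

Longer ranges reduce to $r_0$ by a monotonicity under rescaling. Let $u_\beta(x)=u(\beta x)/\beta$.

**Lemma 3.4.** *If $r\ge r_0$ and $\beta=r/r_0$, then $G_r[u]\ge\beta\,G_{r_0}[u_\beta]$.*

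*Proof.* Consider
$$\mathcal G(\beta)=\beta G_{r/\beta}[u_\beta]=\int_0^r[f(\cdot/\beta)]_z\,dz+\kappa_{r/\beta}\int_0^\infty[\psi(\cdot/\beta)]_z\,dz.$$
By rescaling, it suffices to show $\mathcal G'(1)\le0$ for all $u$ and all $r\ge r_0$. Put
$$\theta=2(r-\arctan r),\qquad\mu=2\Big(\arctan r-\frac r{1+r^2}\Big),\qquad\Lambda(x)=\frac{2(1-\cos x)}{x^2}.$$
For even functions we write $\hat K(k)=\int_{\mathbb R}K(t)\cos(kt)\,dt$ with $k\ge0$, so that $\hat\psi=\pi e^{-k}$. Differentiation gives
$$-\tfrac12\mathcal G'(1)=\int_0^\infty[K_1]_z\,dz-\int_0^r[\psi]_z\,dz,$$
where $K_1=\frac12\big(r(\partial_r\kappa_r)\psi+\kappa_rt\psi'\big)$ and $\hat K_1=(\mu+\theta k)e^{-k}$.

By Lemma 3.2(i), (iii) and (iv), we have $\int_0^r[\psi]_z\,dz\le\int_0^\infty[K_2]_z\,dz$, where
$$K_2(t)=\int_0^\infty\min(1,r/s)^2\psi''(s)(s-|t|)_+\,ds,\qquad\hat K_2(k)=\int_0^\infty\min(s,r)^2\psi''(s)\Lambda(ks)\,ds.$$
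Since $\hat K_2(0)=\mu$, the function $K=K_1-K_2$ has integral zero. Thus
$$-\tfrac12\mathcal G'(1)\ge\frac1{2\ell}\int_0^\ell\!\!\int_0^\ell\sum_{j\in\mathbb Z}K\big(u(x')-u(x)+jP\big)\,dx\,dx'.$$
If $\hat K\ge0$, the periodization of $K$ is positive definite and the right side is nonnegative. We prove $\hat K\ge0$ in three steps. Both $\mu$ and $\theta$ increase with $r$, and at $r_0$ they equal $1.0845\ldots$ and $1.1043\ldots$.

**1.** Since $\psi''\ge0$ on $(r,\infty)$, we have $\hat K_2\le\hat\psi=\pi e^{-k}$. As $\mu+1.87\,\theta>\pi$, this settles $k\ge1.87$. Assume from now on that $k\le1.87$.

**2.** The inequality $\sin^{-2}y\ge y^{-2}+\frac13$ gives $\Lambda(x)\le(1+x^2/12)^{-1}$. For $r\ge r_0$ it follows that
$$\begin{aligned}\partial_r\hat K&=\frac{4r^2}{(1+r^2)^2}\Big(1+\frac{1+r^2}2k\Big)e^{-k}-2r\int_r^\infty\psi''\Lambda(ks)\,ds\\&\ge\frac{4r^2}{(1+r^2)^2}\Big[(1+1.7k)e^{-k}-\frac1{1+0.2k^2}\Big].\end{aligned}$$
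This is nonnegative, because for $k\le2$,
$$e^k\le1+k+\tfrac12k^2+0.3k^3\le(1+1.7k)(1+0.2k^2).$$
So we may assume $r=r_0$.

**3.** Write
$$\hat K_2=r^2\int_0^\infty\psi''\Lambda(ks)\,ds+\mu+\int_0^r(r^2-s^2)\psi''\,\big(1-\Lambda(ks)\big)\,ds.$$
Since $\Lambda(x)=2\int_0^1(1-\tau)\cos(\tau x)\,d\tau$, the first term equals $-\pi r^2k^2\int_0^1\tau^2(1-\tau)e^{-\tau k}d\tau$. By Jensen's inequality this is at most $-0.628k^2e^{-3k/5}$.

Next, $(1-\Lambda(x))/x^2=\frac13\int_0^1(1-\tau)^3\cos(\tau x)\,d\tau$ decreases from $\frac1{12}$ on $[0,\pi]$, and $kr<\pi$. The function $\psi''$ changes sign once, from negative to positive, and
$$\int_0^rs^2(r^2-s^2)\psi''\,ds=\frac{2r^3}{1+r^2}+2r^2\arctan r-6\theta=0.357\ldots$$
Hence the last term of $\hat K_2$ is at most $0.03k^2$.

Finally, $\theta\ge\mu$ and $1-(1+k)e^{-k}=k^2\int_0^1\tau e^{-\tau k}d\tau$. It therefore suffices to show
$$\mu\int_0^1\tau e^{(3/5-\tau)k}\,d\tau+0.03\,e^{3k/5}\le0.628.$$
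The left side is convex in $k$. It is below $0.573$ at $k=0$ and below $0.624$ at $k=1.87$. ∎

*Proof of Theorem 3.1.* Both terms on the right in Lemma 3.3 are nonnegative, and $q_\infty-\varphi=g+q_\infty-1$ on $[r,\infty)$. This proves the theorem for $r\le r_0$.

For $r>r_0$, apply Lemma 3.4 and then Lemma 3.3. The values of $g$ and $q_\infty$ for $(u_\beta,r_0)$ at $s$ equal those for $(u,r)$ at $\beta s$. Also $f_4(t/\beta)\ge\frac12f_B(t)$ when $B\ge4\beta$. ∎

## 4 Stability on a bounded interval

Fix $C_0,r_1>0$. Let $\mathcal K$ be the class of nonincreasing kernels $\omega$ on $(0,\infty)$ with
$$0\le\omega\le C_0,\qquad\omega(r_1)\ge1/C_0,\qquad\int_0^\infty z^4\omega\,dz\le C_0.$$
Constants in this section depend only on $\mathcal K$. We can write $\omega=\int\mathbf 1_{(0,r)}\,d\nu(r)$ almost everywhere. Then $\int(1+r^5)\,d\nu\le C$, and $\nu([r_1,r_2])\ge c$ for some fixed $r_2$. Let $B$ and $\varepsilon_0$ be as in Theorem 3.1, and put
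$$\kappa_\omega=\int\kappa_r\,d\nu=\frac2\pi\int_0^\infty zf'(z)\omega(z)\,dz.$$

Let $u$ be any bounded measurable function on an interval $I$. We write $\iint_I$ for integration over $x<x'$ in $I$, with $z=x'-x$ and $\Delta=|u(x')-u(x)|$. Define
$$H_\omega[u;I]=\iint_I\big(\omega(z)f(\Delta)+\kappa_\omega\psi(\Delta)\big),\qquad X_\omega[u;I]=H_\omega[u;I]-H_\omega[\mathrm{id};I].$$

We use the following rearrangement inequality ([6, Theorem 1.1]; see also [1, Theorem 2.4 and Remark 2.5]). *If $V$ is nondecreasing on $[0,\infty)$ and $r>0$, then $\iint_I\mathbf 1_{z<r}V(\Delta)$ does not increase when $u$ is replaced by its nondecreasing rearrangement $u^*$.* Integrals $\iint_IV(\Delta)$ with no weight in $z$ are unchanged by rearrangement.

Three quantities measure the deviation of $u$ from an isometry. For $r\in[r_1,r_2]$ and $s\in[B,B+1]$, let $M_s(y)=|\{x\in I:y\le u(x)\le y+s\}|$, and set
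$$\mathcal L_r(I)=\iint_I\mathbf 1_{z<r}f_B(\Delta),\qquad N_s(I)=\|(M_s-s)_+\|_{L^2(\mathbb R)},$$
$$S_{r,s}(I)=\frac1{r^2}\iint_I\mathbf 1_{z<r}\min(\Delta,s)+\frac1{s^2}\iint_I(s-\Delta)_+-|I|.$$
They detect jumps, crowding and an incorrect slope, respectively.

Integrating $M_s$ and using Cauchy–Schwarz, we find that for every interval $Y$,
$$|\{x\in I:u(x)\in Y\}|\le|Y|+C(1+N_s(I))\sqrt{1+|Y|}.\tag{4.1}$$
The quantity $S_{r,s}$ is superadditive in $I$, and $S_{r,s}\ge-C$. For the lower bound, rearrange $u$, extend it periodically with upward jumps larger than $s$, and use $g+q_\infty\ge1$ from Lemma 3.2(i).

**Proposition 4.1.** *There is $C_1$ such that $\mathcal X:=X_\omega[u;I]+C_1\ge1$ for all $\omega\in\mathcal K$ and all $u$ and $I$. If $|I|\ge C$, then also:*

*(i) For some $r\in[r_1,r_2]$ and $s\in[B,B+1]$,*
$$\mathcal L_r(I)+N_s(I)^2\le C\mathcal X,\qquad S_{r,s}(I)\le C|I|^{1/2}\mathcal X.$$

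*(ii) If $J\ge0$ and the sets $\{u\le y_0\}$ and $\{u\ge y_0+J\}$ both have measure at least $C$, then*
$$3\kappa_\omega\log(1+J/|I|)\le\mathcal X+C.$$

*Proof.* For intervals of bounded length, the first claim follows from $H_\omega\ge0$. So let $I=[0,\ell]$ with $\ell\ge\max(1,3r_2)$.

**1.** Suppose $u$ is nondecreasing, and let $N=\inf_sN_s(I)$. Write $X_r$ for the excess associated with the kernel $\mathbf 1_{(0,r)}$. We have $\int_0^rf+\frac\pi2\kappa_r=rf(r)$ and $\int_0^\ell z\psi\,dz\ge\log\ell$. So for this kernel, the identity on $I$ has energy at most
$$\ell rf(r)-\kappa_r\log\ell.\tag{4.2}$$
In particular $X_r\ge-3r^3$ if $3r>\ell$.

Let $3r\le\ell$. Put $\varepsilon_r=\varepsilon_0\mathbf 1_{[r_1,r_2]}(r)$ and $\tilde f=f-\varepsilon_rf_B$. This function is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Let $\tilde u=u$ on $I'=[r,\ell-r]$, continue it with slope one for a length $\ell+2r$, and repeat with period $2\ell$.

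By Theorem 3.1, the energy of $\tilde u$ per period, computed with $\tilde f$ in place of $f$, is at least
$$2\ell rf(r)+\varepsilon_r\int_B^{B+1}\Sigma(s)\,ds,\qquad\Sigma:=2\ell(g+q_\infty-1).$$
We now bound this energy from above.

* The affine piece contributes at most $(\ell+2r)rf(r)-\kappa_r\log\ell$, by (4.2).
* The attraction across the two junctions exceeds that of $u$ across the endpoints of $I'$ by at most $r^3$. Indeed, each increment involved grows by at most $r$.
* The repulsion between $I'$ and an adjacent affine piece is at most $\kappa_r\int_0^\infty|\{x\in I':|u(x)-y_0|\le t\}|\,\psi(t)\,dt$, where $y_0$ is the value at the junction. Since $u-y_0$ has one sign on $I'$, (4.1) bounds this by $\kappa_r(\log\ell+C(1+N))$.
* The images of two consecutive affine pieces are separated by $a=\operatorname{osc}_{I'}u$. Their repulsion is at most $C\kappa_r\log(2+\ell/(1+a))$, which is at most $C\kappa_r(1+N)$ by (4.1).
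* All other pairs of pieces are separated by a full affine piece. They contribute at most $C\kappa_r$ in total.

Comparing with (4.2), the terms in $\log\ell$ cancel, and we obtain
$$X_r-\varepsilon_r\mathcal L_r(I)\ge\varepsilon_r\int_B^{B+1}\Sigma\,ds-C(1+r^3)(1+N).$$
For $r\in[r_1,r_2]$ we bound $\Sigma$ below in two ways. By Lemma 3.2(i) and monotonicity of $u$,
$$\Sigma(s)\ge\frac1{s^2}\iint_{I'}\mathbf 1_{z>s}(s-\Delta)_+=\frac{N_s(I')^2}{2s^2}\ge cN_s(I)^2-C.$$
By superadditivity and (4.1),
$$\Sigma(s)\ge S_{r,s}(I')-C\ge S_{r,s}(I)-C(1+N).$$
Integrate in $\nu$ and absorb the term linear in $N$ into the quadratic one. The result is
$$X_\omega-\varepsilon_0\int_{[r_1,r_2]}\mathcal L_r\,d\nu\ge c\int_{[r_1,r_2]}\int_B^{B+1}\big(N_s^2+S_{r,s}\big)\,ds\,d\nu-C.\tag{4.3}$$

**2.** Now let $u$ be arbitrary. Rearrangement does not increase the left side of (4.3), and it preserves $N_s$. So (4.3) holds for $u$, with $S_{r,s}$ evaluated at $u^*$. This gives $X_\omega\ge-C$.

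Let $\Gamma_r\ge0$ be the decrease of $\iint_I\mathbf 1_{z<r}f(\Delta)$ under rearrangement. Then $\int\Gamma_r\,d\nu=X_\omega[u]-X_\omega[u^*]\le\mathcal X$. We can therefore choose $r$ and $s$ so that $\mathcal L_r$, $N_s^2$, $\Gamma_r$ and $S_{r,s}[u^*]$ are all at most $C\mathcal X$.

Put $V(t)=\min(\max(t,\ell^{-1/2}),s)$. The function $C\ell^{1/2}f-V$ is nondecreasing, and $|V-\min(t,s)|\le\ell^{-1/2}$. The rearrangement inequality then gives
$$S_{r,s}[u]\le S_{r,s}[u^*]+C\ell^{1/2}(\Gamma_r+1),$$
which proves (i).

**3.** For (ii) we may assume that $u$ is nondecreasing. Since $f'\le1$, we have $2\int_0^\infty z\omega\,dz\ge\pi\kappa_\omega$. Choose $a\in(0,r_1/2)$ and $R$, depending only on $\mathcal K$, such that
$$2\int_0^R(z-a)_+\,\omega(z)\,dz\ge3.1\kappa_\omega.$$
Consider the increments of $u$ over a grid of spacing $a$ in $[R,\ell-R]$. They sum to at least $J$. By (i), at most $C\mathcal X$ of them exceed $2B$. So the largest one, $J_*$, satisfies $J\le C\ell+C\mathcal XJ_*$.

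Split $I$ at that increment and apply $X_\omega\ge-C$ to both parts. The energy across the split is at least $\frac12(3.1)\kappa_\omega f(J_*)$ for $u$, and at most $\kappa_\omega\log\ell+C$ for the identity. Hence $3.1\kappa_\omega\log(1+J_*/\ell)\le\mathcal X+C$. It follows that
$$3\kappa_\omega\log(1+J/\ell)\le\tfrac{30}{31}\mathcal X+C\log\mathcal X+C\le\mathcal X+C.\qquad∎$$

## 5 Convergence of the minimum energy

From now on we work on the almost sure event of Lemma A.1. For $b>0$ consider the linearized energy
$$H(y)=\frac{A(y)+bZ(y)}h=\sum_{i<j}\big(a_{ij}f(y_i-y_j)+\lambda\psi(y_i-y_j)\big),$$
where
$$a_{ij}=\frac{p_{j|i}+p_{i|j}}{nh},\qquad\lambda=\frac{2b}{\pi h^2n(n-1)}.$$
All estimates below are uniform for $b$ in a compact subset of $(0,\infty)$.

Introduce the reference configuration $\xi_i=T_b(F^{-1}(i/n))/h$, the cells $Q_i=(\xi_{i-1},\xi_i]$, and the distances $z_{ij}=|\xi_i-\xi_j|$. We identify $y$ with the step function $u$ equal to $y_i$ on $Q_i$. For an interval $I$ made of cells, $H(y;I)$ denotes the part of the sum with $\xi_i,\xi_j\in I$.

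For $x\in[0,1]$, with $v=\sigma(x)T_b'(x)$, define
$$\omega_x(z)=\frac{2\rho(x)}{vT_b'(x)}\,\eta(z/v),\qquad\kappa(x)=\frac{2b\rho(x)^2}{\pi T_b'(x)^2}.$$
The equation $\Theta(v)=b\sigma\rho$ says exactly that $\kappa(x)=\kappa_{\omega_x}$. This is the link between the discrete problem and Section 4.

By Lemma A.1, uniformly in the indices,
$$z_{ij}=(1+o(1))\frac{|T_b(x_i)-T_b(x_j)|}h+o(1),\qquad|Q_i|=(1+o(1))\frac{T_b'(x_i)}{nh\rho(x_i)},\tag{5.1}$$
$$\lambda=(1+o(1))\kappa(x_i)|Q_i|^2,\qquad a_{ij}\le C(nh)^{-2}\eta\big(c(z_{ij}-1)_+\big).\tag{5.2}$$

**Lemma 5.1.** *There are a class $\mathcal K$ and a constant $C$ with the following property. Given $L$, let $n$ be large, and let $I$ be an interval of cells with $|I|\le L$. Then there is $\omega\in\mathcal K$ such that, for all $y$,*
$$H(y;I)-H(\xi;I)\ge X_\omega[u;I]-C.$$
*Moreover, whenever $\xi_i\in I$, we have $\kappa_\omega\ge0.9\kappa(x_i)$ and $|H(\xi;I)-H_{\omega_{x_i}}[\mathrm{id};I]|\le C$.*

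*Proof.* Fix $x=x_i$ for one index with $\xi_i\in I$. Let $\varepsilon=c/(1+L)$ with $c$ small, and put $\omega(z)=(1-\varepsilon)\omega_x(z+\varepsilon)$. These kernels lie in a fixed class $\mathcal K$.

By (5.1), (A.1) and monotonicity of $\eta$, for large $n$ and all $\xi_i<\xi_j$ in $I$,
$$\iint_{Q_i\times Q_j}\omega(z)\le a_{ij}\le(1+\varepsilon)\frac{\vartheta_i^{-1}+\vartheta_j^{-1}}2\iint_{Q_i\times Q_j}\omega_x\big((z-\varepsilon)_+\big),$$
where $\vartheta_i$ is the boundary factor in (A.1). Also $\lambda\ge\kappa_\omega|Q_i||Q_j|$. Pairs within a single cell contribute $o(1)$ to $H_\omega$. Hence $H(y;I)\ge H_\omega[u;I]-o(1)$ for every $y$.

The moment assumption gives $\vartheta_i^{-1}-1\le C(1+\min(\xi_i,\xi_n-\xi_i))^{-4}$. So the boundary factors change $H(\xi;I)$ by $O(1)$. Consequently $H(\xi;I)$, $H_\omega[\mathrm{id};I]$ and $H_{\omega_x}[\mathrm{id};I]$ differ by at most $C(1+\varepsilon L)\le C$. ∎

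**Lemma 5.2.** *As $n\to\infty$,*
$$\inf_y\,(A+bZ)=\int_0^1\Big(\Phi(\sigma T_b')\rho+\frac{b\rho^2}{T_b'}\Big)dx+o(1).$$

*Proof.* Split $(0,\xi_n]$ into $O(1/(h\ell))$ intervals of cells with lengths in $[\ell,2\ell]$. Drop the nonnegative terms between different intervals, and use Lemma 5.1 and Proposition 4.1. For $y=\xi$, the dropped terms amount to $O(\log\ell)$ per interval. Thus for every $y$,
$$hH(y)\ge hH(\xi)-C\ell^{-1}\log\ell.$$
The identity has energy per unit length
$$\int_0^\infty\omega_xf\,dz+\frac\pi2\kappa(x)=\frac{\rho\,\Phi(\sigma T_b')}{T_b'}+\frac{b\rho^2}{(T_b')^2},$$
and $h\,d\xi=T_b'\,dx$. So $hH(\xi)$ equals the stated integral up to $O(\ell^{-1}\log\ell)+o(1)$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

**Lemma 5.3.** *For every $C_2$ there is $c>0$ such that, for large $n$, the bound $A(y)+\log Z(y)\le C_2$ implies $c\le Z(y)\le e^{C_2}$.*

*Proof.* The upper bound holds because $A\ge0$. Put $t_{ij}=\psi(y_i-y_j)/Z$, and regard $p_{j|i}/n$ as a probability distribution on pairs. The mean of $-\log t_{ij}$ is $A+\log Z\le C_2$. The mean of $t_{ij}$ is at most $C$, since $p_{j|i}\le C/(nh)$.

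By Markov's inequality, $t_{ij}\ge c$ with probability at least $\frac12$. Hence at least $cn^2h$ pairs satisfy $|y_i-y_j|\le R:=CZ^{-1/2}$.

Partition $\mathbb R$ into intervals of length $R/k$, for an integer $k$, and let $n_\alpha$ be their occupation numbers. By Cauchy–Schwarz, $(2k+1)\sum n_\alpha^2\ge cn^2h$. For fixed $k$ and large $n$, this leaves at least $cn^2h/k$ pairs of distinct indices within distance $R/k$. Therefore $Z\ge(c/k)\psi(R/k)$, that is,
$$Z+C/k^2\ge c/k,$$
with constants independent of $k$. Choose $k$ large. ∎

*Proof of Theorem 2.3(i).* For every $b>0$ we have $\log Z\le bZ-1-\log b$, with equality when $b=1/Z$. Lemma 5.2 with $b=b^*$ therefore gives $\limsup_n(\inf\mathcal E_n)\le\mathcal E[T^*]$.

By Lemma 5.3, $A$ is bounded on the set $\{\mathcal E_n\le\mathcal E[T^*]+1\}$. Since $p_{i+1|i}>0$ for all $i<n$ when $n$ is large, this set is compact modulo translations. So a minimizer $y$ exists.

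For any minimizer put $b=1/Z(y)$, which lies in a fixed compact subset of $(0,\infty)$. By the tangent line inequality above,
$$y\text{ is also a global minimizer of }H\text{ for this value of }b.\tag{5.3}$$
Lemma 5.2 and the same inequality give
$$\min\mathcal E_n=A(y)+bZ(y)-1-\log b\ge\mathcal E[T_b]-o(1).$$
Hence $\min\mathcal E_n\to\mathcal E[T^*]$. By the uniqueness in Proposition 2.2, we also have $b\to b^*$, uniformly over the choice of minimizer. ∎

## 6 Convergence of minimizers

Let $y$ be a global minimizer and $b=1/Z(y)$. Fix a large $\ell$, and take $n$ large depending on $\ell$. Constants do not depend on $\ell$.

Split $(0,\xi_n]$ into consecutive *blocks* $I_k$, made of cells, with lengths in $[\ell,2\ell]$. Let $I_k^{j}$ be the union of the blocks whose index is within $j$ of $k$, and put $\ell'=\ell/(\log\ell)^2$.

**Definition 6.1.** The block $I_k$ is *good* if there is a sign $\varsigma=\pm1$ with the following two properties.

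(G1) For all $\xi_i,\xi_j\in I_k^1$, we have $|y_j-y_i-\varsigma(\xi_j-\xi_i)|\le\ell^{0.9}$.

(G2) There is an index $p$, called an *anchor*, with $[\xi_p-\ell',\xi_p+\ell']\subset I_k$ and
$$|y_j-y_p-\varsigma(\xi_j-\xi_p)|\le C_*(1+z_{pj})^{0.95}\quad\text{whenever }z_{pj}\le\ell'.$$

Otherwise the block is *bad*. The constant $C_*$ is fixed in Lemma 6.3.

We will show that a bad block carries excess energy of order $\log\ell$, while cutting and regluing at an anchor costs only $O(\log\log\ell)$.

### 6.1 Blocks with small excess are good

The first step excludes outliers. Let
$$\mathcal V(t)=\lambda\sum_{|\xi_k-t|\le1}\sum_j\psi(y_k-y_j).$$

**Lemma 6.2.** *There is a constant $R$ such that, for $t\in(0,\xi_n]$ and $\xi_i,\xi_{i'}\in[t-2,t+2]$,*
$$f(y_i-y_{i'})\le C\Big(1+\mathcal V(t)+\mathcal L_{r_1}\big([t-R,t+R]\cap(0,\xi_n]\big)\Big).$$

*Proof.* The weights $w_{ij}=nh\,a_{ij}$ satisfy $1\le\sum_jw_{ij}\le C$ and $w_{ij}\le C/(nh)$. By (5.2), the indices $j$ with $z_{ij}>R-3$ carry weight at most $\frac14$, if $R$ is large.

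By (5.3), moving $y_i$ to the position $y_k$ does not lower $H$. Hence
$$\sum_{j\ne i}w_{ij}\big(f(y_i-y_j)-f(y_k-y_j)\big)\le nh\lambda\sum_j\psi(y_k-y_j).$$
For $z_{ij}\le R-3$, bound the bracket below by $f(y_i-y_k)-2f(y_k-y_j)-1$. For the other $j$, bound it below by $-f(y_i-y_k)-1$.

Now average over the indices $k$ with $|\xi_k-t|\le1$, whose number is comparable to $nh$. The mean of $f(y_i-y_k)$ is at most
$$C\Big(1+\mathcal V(t)+\iint_{[t-R,t+R]\cap(0,\xi_n]}f(\Delta)\Big).$$
Dividing $[x,x']$ into a fixed number of equal steps shorter than $r_1$ bounds the last integral by $C(1+\mathcal L_{r_1})$. The same estimate holds for $i'$, and $f(y_i-y_{i'})\le f(y_i-y_k)+f(y_{i'}-y_k)+1$. ∎

For an interval of cells $P$, let $\mathcal X_P=H(y;P)-H(\xi;P)+C$. We choose the constant, using Lemma 5.1, so that $\mathcal X_P$ is at least the quantity $\mathcal X$ of Proposition 4.1.

**Lemma 6.3.** *There are $c_0,C_*>0$ such that the following holds for large $\ell$. Let $P\supset I_k^2$ be an interval of cells with $|P|\le\ell\log\ell$, and put*
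$$Y_k=\lambda\sum_{\xi_i\in I_k^2,\ \xi_j\notin P}\psi(y_i-y_j).$$
*If $\mathcal X_P\le(\log\ell)^{3/2}$ and $Y_k+\mathcal L_{r_1}(I_k^2)\le c_0\log\ell$, then $I_k$ is good.*

*Proof.* Proposition 4.1(i), together with superadditivity and the bound $S_{r,s}\ge-C$, gives $r$ and $s$ with
$$\mathcal L_r(P)+N_s(P)^2\le C(\log\ell)^{3/2},\qquad S_{r,s}(I_k^1)\le\ell^{0.6}.$$
For $t\in I_k^1$, (4.1) gives $\mathcal V(t)\le C(1+N_s(P))+Y_k$. Define
$$K(I)=1+\sup\{|u(x)-u(x')|:x,x'\in I,\ |x-x'|\le1\}.$$
If $c_0$ is small, Lemma 6.2 yields $K:=K(I_k^1)\le\ell^{0.1}$.

**1.** Let $a=|I_k^1|$. Wherever $[x,x+r]\subset I_k^1$, define
$$\bar u(x)=\frac2{r^2}\int_0^r(r-z)\,u(x+z)\,dz.$$
Then $|\bar u-u|\le CK$ and $\bar u'(x)=2r^{-2}\int_0^r(u(x+z)-u(x))\,dz$. So the total variation $\tau$ of $\bar u$ satisfies
$$\tau\le\frac2{r^2}\iint_{I_k^1}\mathbf 1_{z<r}\min(\Delta,s)+CK\mathcal L_r(P).$$
The function $M_s$ associated with $I_k^1$ has integral $sa$, and it is supported in an interval of length $\tau'=\tau+CK$. Therefore
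$$\frac1{s^2}\iint_{I_k^1}(s-\Delta)_+=\frac1{2s^2}\int M_s^2\,dy\ge\frac{a^2}{2\tau'}.$$
The bound on $S_{r,s}$ now gives $\tau'/2+a^2/(2\tau')\le a+2\ell^{0.6}$. Hence $\tau'\le a+C\ell^{0.8}$.

On the other hand, (4.1) shows that $\operatorname{osc}\bar u\ge a-\ell^{0.6}$. After a change of sign, the negative variation measure $\mu_-$ of $\bar u$ thus has mass at most $C\ell^{0.8}$.

An increment of $\bar u$ is at least its oscillation minus twice its negative variation on the same interval. Using (4.1) again, for $[x,x+z]\subset I\subset I_k^1$ we get
$$u(x+z)-u(x)\ge z-C\big(K(I)+N_s(I)\big)\sqrt{1+z}-2\mu_-([x,x+z]).\tag{6.1}$$
Apply (6.1) to $[x,x+z]$ and to the two intervals that complete it to $I_k^1$. Since the total increment is at most $\tau'$,
$$|u(x+z)-u(x)-z|\le C\ell^{0.8}\quad\text{on }I_k^1.\tag{6.2}$$
This proves (G1).

**2.** The block $I_k$ contains at least $c(\log\ell)^2$ disjoint intervals of length $6\ell'$. Their images under the affine approximation in (6.2) are disjoint. Let $M_s^P$ be the function $M_s$ associated with $P$. By pigeonholing, we can choose one of these intervals for which each of the following is at most $1$:

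* its value of $\mathcal L_{r_1}$;
* its share of $Y_k$;
* the integral of $(M_s^P-s)_+^2$ over its affine image.

Let $I$ be its middle part of length $4\ell'$. Then $N_s(I)\le1$. Moreover
$$\int_P\psi(y'-u(x))\,dx\le C\int_{\mathbb R}\psi(y'-y'')M_s^P(y'')\,dy''\le C$$
whenever $y'$ is within $\ell'/2$ of the affine image of $I$. Hence $\mathcal V\le C$ on $I$, and Lemma 6.2 gives $K(I)\le C$.

Put $e(x,z)=u(x+z)-u(x)-z$, and let $0<z\le\ell'+1$. We integrate over those $x$ with $[x,x+z]\subset I$. The integral of $e$ telescopes, and it is at most $Cz\ell^{0.8}$ by (6.2). The negative part of $e$ is controlled by (6.1). Together these give
$$\int|e(x,z)|\,dx\le C\ell'\sqrt{1+z}+Cz\ell^{0.8}\le C\ell'(1+z)^{5/6}.$$
So some $x$ in the middle quarter of $I$ satisfies
$$\int_{|z|\le\ell'+1}|e(x,z)|\,(1+|z|)^{-1.9}\,dz\le C.$$
Since $K(I)\le C$, if $|e(x,z_0)|=E$ is large, then $|e(x,\cdot)|\ge E/2$ on an interval of length $cE$ between $0$ and $z_0$. It follows that $E^2\le C(1+|z_0|)^{1.9}$. The index of the cell containing $x$ is therefore an anchor. ∎

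### 6.2 Removal of bad blocks

**Proposition 6.4.** *If $\ell$ is large, then for all large $n$ every block is good.*

*Proof.* Suppose that some block is bad. We construct $\tilde y$ with $H(\tilde y)<H(y)$, contradicting (5.3).

**1. The competitor.** Link two bad blocks if their indices differ by at most $10$. Consider a connected cluster, with first index $k_1$ and last index $k_2$. The blocks $I_{k_1-4}$ and $I_{k_2+4}$ are good. Let $U$ be the interval of cells running from an anchor of the first to an anchor of the second. If one of these blocks does not exist, extend $U$ to that end of the domain.

The intervals $U$ are separated by at least two full blocks. We call the intervals complementary to them, together with their bounding anchors, *strands*. All blocks meeting a strand are good, and by (G1) they have the same sign $\varsigma$.

Define $\tilde y=\xi+\text{const}$ on each $U$, and $\tilde y=\varsigma y+\text{const}$ on each strand. Choose the constants so that the definitions agree at the anchors. By (G1),
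$$|\tilde y_j-\tilde y_i-(\xi_j-\xi_i)|\le C\ell^{0.9}(1+z_{ij}/\ell).$$
In particular,
$$0.9z_{ij}\le\tilde y_j-\tilde y_i\le2z_{ij}\quad\text{if }i<j\text{ and }z_{ij}\ge\ell'.\tag{6.3}$$

**2. The energy stored in $U$.** Let $M\ge100$ be a large constant, to be chosen before $\ell$. The constants $c,C$ do not depend on $M$.

Take a median of $u$ on each nonempty set $I_k\cap U$, and let $J_*$ be the largest difference between two consecutive medians. If $|U|\le4M\ell$, let $U$ be a single *piece*. Otherwise split $U$ into pieces $P$ with lengths in $[M\ell,4M\ell]$, keeping the two sets that realize $J_*$ in the same piece.

Each piece $P$ contains $I_k^2$ for at least $c|P|/\ell$ bad blocks $I_k$. Let $Y_P$ be the sum of $\lambda\psi(y_i-y_j)$ over $\xi_i$ in the union of these sets $I_k^2$ and $\xi_j\notin P$. We claim that
$$\mathcal X_P+Y_P\ge c_1\frac{|P|}\ell\log\ell,\tag{6.4}$$
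with $c_1>0$ independent of $M$. This is clear for large $\ell$ if $\mathcal X_P>(\log\ell)^{3/2}$. Otherwise Lemma 6.3 gives $Y_k+\mathcal L_{r_1}(I_k^2)>c_0\log\ell$ for each of these bad blocks. Sum over them, using the bounded overlap of the sets $I_k^2$ and the bound $\mathcal L_{r_1}(P)\le C\mathcal X_P$.

If $U$ has two anchors $p$ and $p'$, let $J_U=|y_p-y_{p'}|$. By (G1), $J_U\le6\ell+C(|U|/\ell)J_*$. Each set $I_k\cap U$ has length at least $\ell'$, so Proposition 4.1(ii) applies to the piece realizing $J_*$. For a data point $x_U$ whose cell lies in that piece, it gives
$$2.7\,\kappa(x_U)\log(1+J_U/\ell)\le\sum_{P\subset U}\mathcal X_P+C\frac{|U|}\ell.\tag{6.5}$$

**3. Comparison of energies.** We divide the pairs $i<j$ into classes and estimate their contributions to $H(y)-H(\tilde y)$.

*(a) Pairs in the same strand* contribute zero.

*(b) Pairs in the same $U$.* If $U$ has several pieces, then the energy of $\xi$ between one piece and the others is at most $C\log\ell$. So these pairs contribute at least
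$$\sum_{P\subset U}(\mathcal X_P-C)-C\frac{|U|}{M\ell}\log\ell,$$
plus the repulsion of $y$ between different pieces of $U$.

Every remaining pair has an anchor strictly between its indices.

*(c) Pairs with both points within $\ell'$ of that anchor.* By (G2), both $|y_i-y_j|$ and $|\tilde y_i-\tilde y_j|$ equal $z+O((1+z)^{0.95})$, where $z=z_{ij}$. The two values of $\psi$ thus differ by $O((1+z)^{-2.05})$, and $\int_0^\infty z(1+z)^{-2.05}dz<\infty$. The attraction of $\tilde y$ is $O(1)$ by (5.2). So these pairs contribute at least $-C$ per anchor.

All other pairs have $z_{ij}\ge\ell'$. By (5.2) and (6.3), their attraction in $\tilde y$ is at most $C$ per anchor. It remains to compare their repulsion.

*(d) Remaining pairs with a point in some $U$.* By (6.3), their repulsion in $\tilde y$ is at most
$$C\int_{\ell'}^\infty\frac{\min(z,|U|)}{z^2}\,dz\le C\frac{|U|}\ell\log\log\ell$$
for each $U$. We keep their repulsion in $y$. Every pair counted in some $Y_P$ belongs to this class or joins two pieces in class (b), and it is counted at most twice. The retained terms therefore total at least $\frac12\sum_PY_P$.

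*(e) Remaining pairs, which lie in different strands.* Let $t=\tilde y_j-\tilde y_i$. Follow the strands from $i$ to $j$ and use the triangle inequality. This gives
$$|y_i-y_j|\le t+\sum J_U,$$
where the sum is over the intervals $U$ between $i$ and $j$. Here the errors $O(\ell^{0.9})$ from the two end strands are absorbed by the lengths of those intervals, which are counted in $t$.

Since $\psi$ is convex on $[1,\infty)$,
$$\psi(t)-\psi(y_i-y_j)\le\sum\big(\psi(t)-\psi(t+J_U)\big)\le\sum\min(t^{-2},2J_Ut^{-3}).$$
Fix $U$ and sum over the pairs on opposite sides of it. By (5.2) and uniform continuity of $\kappa(x)$, there is a constant $c_2$ such that $\lambda\le1.1\kappa(x_U)|Q_i||Q_j|$ when $z_{ij}\le c_2/h$. The pairs with $z_{ij}>c_2/h$ contribute at most $C\int_{c_2/h}^{C/h}dz/z\le C$. Using $t\ge0.9z_{ij}$, the loss attributed to $U$ is at most
$$1.8\,\kappa(x_U)\int_\ell^\infty z\min(z^{-2},3J_Uz^{-3})\,dz+C\le1.8\,\kappa(x_U)\log(1+J_U/\ell)+C.$$
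By (6.5), this is at most $\frac23\sum_{P\subset U}\mathcal X_P+C|U|/\ell$.

**4. Conclusion.** Adding the five classes and using (6.4),
$$H(y)-H(\tilde y)\ge\sum_U\frac{|U|}\ell\Big(\frac{c_1}3\log\ell-\frac CM\log\ell-C\log\log\ell\Big).$$
Choose first $M$ and then $\ell$ large. The right side is then positive, which contradicts (5.3). ∎

*Proof of Theorem 2.3(ii).* By Proposition 6.4 all blocks are good. They share one sign, which is $+1$ because $y_1\le y_n$. Summing (G1) over blocks gives
$$|y_j-y_i-(\xi_j-\xi_i)|\le C\ell^{0.9}+C\ell^{-0.1}z_{ij}\quad\text{for all }i,j.$$
Since $b\to b^*$, we have $T_b'\to(T^*)'$ uniformly. Multiply by $h$ and use (5.1). The left side of (2.1) is then at most
$$\big(C\ell^{-0.1}+o(1)\big)|x_j-x_i|+C\ell^{0.9}h.$$
It remains to choose $\ell$ large in terms of $\varepsilon$. ∎

## 7 Conclusion and future work

We have shown that, in one dimension, the continuum energy of [3] describes the global minimizers of t-SNE on sparse graphs. Microstructure does not lower the limiting energy. Cuts are free in the continuum, but they do not occur in discrete minimizers.

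### 7.1 Future work

The argument leaves three natural questions open.

(Q1) What is the rate of convergence in Theorem 2.3?

(Q2) We use the model bandwidths $\sigma(x_i)h$ of [3], with $nh/\log n\to\infty$. What happens at fixed perplexity, where the graph stays random at its own scale?

(Q3) Which initializations lead gradient descent to the global minimizer? The experiments in [3] indicate that many do not.

## Appendix A. Concentration of measure for the sample

**Lemma A.1.** *Almost surely, for every $\varepsilon>0$, each interval $W\subset[0,1]$ with $|W|\ge\varepsilon h$ contains $(1+o(1))\,n\int_W\rho$ sample points, uniformly in $W$. Consequently, uniformly in $i$,*
$$\sum_{k\ne i}\eta\Big(\frac{|x_i-x_k|}{h_i}\Big)=(\vartheta_i+o(1))\,n\rho(x_i)h_i,\qquad\vartheta_i=\frac1{h_i}\int_0^1\eta\Big(\frac{|x-x_i|}{h_i}\Big)dx,\tag{A.1}$$
*and $\frac13\le\vartheta_i\le1$ for large $n$.*

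*Proof.* Fix an integer $k$, and divide $[0,1]$ into $\lceil k/h\rceil$ equal intervals. By the Chernoff bound, the count in each one is within a factor $1\pm1/k$ of its mean, except with probability $2e^{-c_knh}$. Since $nh/\log n\to\infty$, a union bound and the Borel–Cantelli lemma apply.

Approximating $W$ from inside and outside by unions of these intervals, and letting $k\to\infty$, proves the first claim. It also shows that intervals shorter than $\varepsilon h$ contain at most $C\varepsilon nh$ points. For (A.1), write $\eta$ as a mixture of indicators and use the continuity of $\rho$. ∎
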